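\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bv}{\mathbf v}
\newcommand{\bd}{\mathbf d}

\title{A Short Existence Proof for Coupled Optimal Transport\\
with Landmark Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupled optimal transport (OT) model of Gu, Sun, and Xu minimizes over a transport plan and a Sobolev deformation field at once. Its cost depends on the field, which may be discontinuous, and their proof that a minimizer exists handles this by approximation with continuous functions. This paper gives a proof with no approximation step. The value of the field is recorded as a third coordinate before any limit of plans is taken, and the limit measure is identified from one of its marginals by dominated convergence. The argument yields the full existence theorem and removes the assumption that the source density is bounded. Independently, we shorten the convergence proof for the entropy-regularized algorithm by writing it as gradient descent on an analytic function.
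\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability distributions through the cheapest plan that carries one to the other. For a nonnegative lower semicontinuous cost, such a plan exists by the theorem of Prokhorov and the Portmanteau theorem \cite[Theorem 4.1]{villani}. A cheap plan can still match the wrong parts of two shapes, which has motivated models that use annotated pairs of points, such as keypoint-guided OT \cite{keypoint}. In the coupled OT model of Gu, Sun, and Xu \cite{gsx}, the annotations act on an elastic deformation field $u$, and a penalty $\int h(x+u(x)-y)\dif\pi$ ties this field to the plan $\pi$. A dynamic version has since been applied to single-cell data \cite{ying}. The basic theorem about the model is that it has a minimizer \cite[Theorem 2.2]{gsx}.

The difficulty in this theorem is the penalty. Along a minimizing sequence $(\pi_n,u_n)$ the measure and the integrand both vary, and the limiting integrand need not be lower semicontinuous in $x$. The proof in \cite{gsx} first extracts limits of $u_n$ and $\pi_n$. It then shows that the laws of $(x,y,x+u_n(x)-y)$ converge to the expected measure, using bounded Lipschitz test functions, an $L^2(\mu)$ estimate, Lusin's theorem, and Tietze's extension theorem. One could instead combine the fiber product and lower semicontinuity theorems for Young measures \cite{balder,castaing}, but these contain the step in question; see \cite[section 2.1]{lacker} for a direct proof of a result of this kind, again by approximation. For a fixed measurable cost of a suitable form, Beiglb\"ock and Pratelli \cite{pratelli} replace approximation by compactness, after refining the Polish topologies of the underlying spaces.

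In this paper, we also rely on compactness, but in the Euclidean topology. We apply Prokhorov's theorem to the laws of $(x,u_n(x),y)$ and \emph{define} the optimal plan as a marginal of their limit. It remains only to see that the middle coordinate of the limit equals $u_\star(x)$, where $u_\star$ is the limiting field. This concerns the first two coordinates alone. Their joint law does not involve $\pi_n$, so dominated convergence settles it. Representing a function by a measure on its graph is a standard idea that goes back to Young measures; see \cite[section 5.4]{ags} and \cite{tlp} for its use in OT. Measures on triples appear in \cite{gsx} as well. Our contribution is the order of the argument, which makes the approximation unnecessary. Section~\ref{sec:model} contains the whole proof. Section~\ref{sec:computation} is an independent supplement on the convergence theorem \cite[Theorem 3.2]{gsx}.

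\paragraph{Notations}
We write $\mathcal P(X)$ for the Borel probability measures on $X$ and $C_b(X)$ for the bounded continuous functions. For measures, $\gamma_n\rightharpoonup\gamma$ means narrow convergence, that is, convergence of the integrals of all functions in $C_b(X)$. The law of a map $T$ under $\mu$ is the pushforward $T_\#\mu$. The Euclidean norm is $|\cdot|$, and $\overline B_R$ is the closed ball of radius $R$ about the origin of $\R^p$.

\section{Coupled OT model with landmark constraints}\label{sec:model}
This section lists the textbook facts that we need, recalls the model, and proves that a minimizer exists.

\subsection{Background}
Let $\Omega\subset\R^p$ be a bounded Lipschitz domain, and let $X$ be an open subset of a Euclidean space. We use three classical theorems, all of which are also used in \cite{gsx}. See \cite[Chapter 6]{adams} for the first and \cite[section 5.1]{ags} for the others.
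\begin{itemize}
\item \emph{Rellich--Kondrachov.} A bounded sequence in $H^1(\Omega;\R^p)$ has a subsequence that converges weakly in $H^1$ and strongly in $L^2$. A further subsequence therefore converges almost everywhere to the same limit.
\item \emph{Prokhorov.} Suppose that $\{\gamma_n\}\subset\mathcal P(X)$ is tight, meaning that $\sup_n\gamma_n(X\setminus Q)$ can be made arbitrarily small with $Q\subset X$ compact. Then a subsequence converges narrowly to some $\gamma\in\mathcal P(X)$.
\item \emph{Portmanteau.} If $\gamma_n\rightharpoonup\gamma$ and $g:X\to[0,\infty]$ is lower semicontinuous, then $\int g\dif\gamma\leqslant\liminf_n\int g\dif\gamma_n$.
\end{itemize}

\subsection{Coupled OT model}
Given $\mu,\nu\in\mathcal P(\Omega)$, let $\Pi(\mu,\nu)$ be the set of measures in $\mathcal P(\Omega\times\Omega)$ with marginals $\mu$ and $\nu$. Deformation fields range over the closed subspace
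\[
\mathcal U=\{u\in H^1(\Omega;\R^p):u=0\text{ on }\Gamma_D\},
\]
where $\Gamma_D$ is a part of $\partial\Omega$ of positive surface measure. Let $c:\Omega\times\Omega\to[0,\infty]$ and $h,\rho:\R^p\to[0,\infty]$ be lower semicontinuous, and let $\alpha\in(0,1)$. Each landmark $i=1,\dots,m$ comes with a weight $w_i>0$, a displacement $\Delta_i^{\rm lm}\in\R^p$, and a bounded linear observation operator $A_r^i:\mathcal U\to\R^p$. The functional of \cite{gsx} is
\begin{equation}\label{eq:F}
\mathcal F(\pi,u)=\int\widehat c\,(x,u(x),y)\dif\pi(x,y)+J(u),
\end{equation}
where
\begin{align*}
\widehat c\,(x,z,y)&=(1-\alpha)c(x,y)+\alpha h(x+z-y),\\
J(u)&=\beta E_{\rm el}(u)+\sum_{i=1}^m w_i\,\rho\bigl(A_r^i(u)-\Delta_i^{\rm lm}\bigr),\\
E_{\rm el}(u)&=\frac12\int_\Omega\Bigl(\bigl\|\tfrac12(\nabla u+\nabla u^\top)\bigr\|_F^2+(\nabla\cdot u)^2\Bigr)\dif x .
\end{align*}
The function $\widehat c$ is nonnegative and lower semicontinuous on $X=\Omega\times\R^p\times\Omega$, and it does not depend on $u$. We always take Borel representatives of fields. When $\mu$ is absolutely continuous, the choice does not affect \eqref{eq:F}.

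\subsection{Theoretical properties}
We can now state and prove the existence theorem.

\begin{theorem}\label{thm:existence}
Let $\mu$ be absolutely continuous with respect to Lebesgue measure, and let $\beta>0$. Suppose that $E_{\rm el}(u)\geqslant c_{\rm el}\|u\|_{H^1}^2$ on $\mathcal U$ for some $c_{\rm el}>0$, and that $\mathcal F\not\equiv+\infty$. Then $\mathcal F$ attains its infimum on $\Pi(\mu,\nu)\times\mathcal U$.
\end{theorem}

\begin{proof}
Take a minimizing sequence $(\pi_n,u_n)$ with finite values. Since $\beta c_{\rm el}\|u_n\|_{H^1}^2\leqslant\mathcal F(\pi_n,u_n)$, we may assume by Rellich--Kondrachov that $u_n$ converges to some $u_\star\in\mathcal U$ weakly in $H^1$ and almost everywhere, hence $\mu$-almost everywhere. The energy $E_{\rm el}$ is convex and continuous, $A_r^i(u_n)\to A_r^i(u_\star)$ in $\R^p$, and $\rho$ is lower semicontinuous. Thus $J(u_\star)\leqslant\liminf_nJ(u_n)$.

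Let $\gamma_n\in\mathcal P(X)$ be the law of $(x,u_n(x),y)$ under $\pi_n$. For compact $K\subset\Omega$ and $R>0$,
\[
\gamma_n\bigl(X\setminus(K\times\overline B_R\times K)\bigr)
\leqslant\mu(\Omega\setminus K)+\mu\bigl(\sup\nolimits_j|u_j|>R\bigr)+\nu(\Omega\setminus K).
\]
The supremum is finite wherever $u_j$ converges, so the right-hand side tends to zero as $K$ exhausts $\Omega$ and $R\to\infty$. By Prokhorov's theorem we may assume that $\gamma_n\rightharpoonup\gamma\in\mathcal P(X)$.

The $y$-marginal of every $\gamma_n$, and hence of $\gamma$, is $\nu$. For $\varphi\in C_b(\Omega\times\R^p)$, dominated convergence gives
\begin{equation}\label{eq:key}
\int\varphi(x,z)\dif\gamma(x,z,y)
=\lim_{n\to\infty}\int\varphi(x,u_n(x))\dif\mu(x)
=\int\varphi(x,u_\star(x))\dif\mu(x).
\end{equation}
So the $(x,z)$-marginal of $\gamma$ is $({\rm Id},u_\star)_\#\mu$. This measure has first marginal $\mu$ and gives full mass to the Borel set $\{z=u_\star(x)\}$. Consequently, the $(x,y)$-marginal $\pi_\star$ of $\gamma$ belongs to $\Pi(\mu,\nu)$, and $z=u_\star(x)$ holds $\gamma$-almost everywhere. The Portmanteau theorem now yields
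\[
\mathcal F(\pi_\star,u_\star)=\int\widehat c\dif\gamma+J(u_\star)
\leqslant\liminf_{n\to\infty}\Bigl(\int\widehat c\dif\gamma_n+J(u_n)\Bigr)
=\lim_{n\to\infty}\mathcal F(\pi_n,u_n)=\inf\mathcal F.\qedhere
\]
\end{proof}

The single line \eqref{eq:key} takes the place of the $L^2(\mu)$ estimate, the Lipschitz test functions, and the Lusin--Tietze construction in \cite{gsx}. The discontinuities of $u_\star$ cause no trouble, because $u_\star$ never occurs in a test function for narrow convergence. The terms in $c$ and $h$ are also handled together, by one application of the Portmanteau theorem.

\begin{remark}
Theorem~\ref{thm:existence} contains \cite[Theorem 2.2]{gsx}. That result assumes in addition that ${\rm d}\mu/{\rm d}x\in L^\infty(\Omega)$, and that $h$ and $\rho$ vanish at the origin and have positive infimum outside each ball about it. Moreover, the proof above applies unchanged to any lower semicontinuous $\widehat c:X\to[0,\infty]$ and to any weakly lower semicontinuous $E_{\rm el}$ with the stated lower bound.
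\end{remark}

\section{Computation}\label{sec:computation}
This section recalls the entropy-regularized algorithm of \cite{gsx} and reproves its convergence. Nothing here is needed for Theorem~\ref{thm:existence}.

\subsection{Alternating iteration}
In the discretization of \cite{gsx}, the measures have atoms $\xi_i$ and $\eta_j$, whose masses form probability vectors $\mathbf a$ and $\mathbf b$. Plans form the polytope $\Pi(\mathbf a,\mathbf b)$ of nonnegative matrices with row sums $\mathbf a$ and column sums $\mathbf b$. A field is a vector $\bv\in\R^D$ of finite-element coefficients, and both $h$ and $\rho$ equal $|\cdot|^2$. The regularized objective is
\begin{align*}
\Phi(\bP,\bv)={}&\sum_{i,j}P_{ij}\Bigl[(1-\alpha)C_{ij}+\alpha|\xi_i+\mathbf B_i\bv-\eta_j|^2+\lambda_{\rm ent}(\log P_{ij}-1)\Bigr]\\
&+\frac\beta2\bv^\top\mathbf K\bv+\sum_{l=1}^m w_l|\mathbf A_l\bv-\Delta_l^{\rm lm}|^2,
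\end{align*}
with $C_{ij}=c(\xi_i,\eta_j)$, $\lambda_{\rm ent}>0$, and $0\log0=0$. Here $\mathbf K$ is the symmetric stiffness matrix. The evaluation matrices $\mathbf B_i$ and observation matrices $\mathbf A_l$ may be arbitrary $p\times D$ matrices. Given $\lambda_v>0$ and $\bv^{(0)}$, the iteration reads
\begin{equation}\label{eq:iteration}
\begin{aligned}
\bP^{(k+1)}&=\operatorname*{argmin}_{\bP\in\Pi(\mathbf a,\mathbf b)}\Phi(\bP,\bv^{(k)}),\\
\bv^{(k+1)}&=\operatorname*{argmin}_{\bv\in\R^D}\Bigl\{\Phi(\bP^{(k+1)},\bv)+\frac{\lambda_v}2|\bv-\bv^{(k)}|^2\Bigr\}.
\end{aligned}
\end{equation}

\subsection{Convergence}
We eliminate the plan and read \eqref{eq:iteration} as gradient descent. This view of alternating minimization is developed in \cite{leger} and is used for Gromov--Wasserstein problems in \cite{houry}. The implicit function theorem is applied to entropic plans in \cite{luise}, and the last paragraph of the proof is the finite-length argument of \cite{absil}. We use \L{}ojasiewicz's inequality \cite{loj}: if $f$ is real analytic near $\bv^\star$, there are $\theta\in(0,1)$ and $C,\epsilon>0$ such that
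\begin{equation}\label{eq:loj}
|f(\bv)-f(\bv^\star)|^{1-\theta}\leqslant C|\nabla f(\bv)|\quad\text{whenever }|\bv-\bv^\star|<\epsilon.
\end{equation}

\begin{theorem}\label{thm:convergence}
Let $\mathbf a$ and $\mathbf b$ have positive entries, let $\beta>0$ and $\mathbf K\succ0$, and let every $C_{ij}$ be finite. Then the iterates \eqref{eq:iteration} converge to a constrained critical point $(\bP^\star,\bv^\star)$ of $\Phi$. More precisely, $\bP^\star$ is positive and minimizes $\Phi(\cdot,\bv^\star)$ on $\Pi(\mathbf a,\mathbf b)$, and $\nabla_{\bv}\Phi(\bP^\star,\bv^\star)=0$.
\end{theorem}

\begin{proof}
By compactness and strict convexity, $\Phi(\cdot,\bv)$ has a unique minimizer $\bP(\bv)$ on $\Pi(\mathbf a,\mathbf b)$. Its entries are positive, since otherwise the one-sided derivative toward $\mathbf a\mathbf b^\top$ would be $-\infty$. Hence $\bP(\bv)$ is the unique critical point of $\Phi(\cdot,\bv)$ on the positive part of the affine space of matrices with marginals $\mathbf a,\mathbf b$. The Hessian $\lambda_{\rm ent}\operatorname{diag}(1/P_{ij})$ is positive definite, so $\bP(\bv)$ is real analytic by the analytic implicit function theorem. Therefore $f(\bv)=\Phi(\bP(\bv),\bv)$ is real analytic, and the chain rule gives $\nabla f(\bv)=\nabla_{\bv}\Phi(\bP(\bv),\bv)$. Also, $f(\bv)-\frac\beta2\bv^\top\mathbf K\bv$ is bounded below, so $f$ has bounded sublevel sets.

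The second problem in \eqref{eq:iteration} minimizes a quadratic function whose value and gradient at $\bv^{(k)}$ are $f(\bv^{(k)})$ and $\nabla f(\bv^{(k)})$. Because the row sums of the plan are fixed, its Hessian
\[
\mathbf L=2\alpha\sum_i a_i\mathbf B_i^\top\mathbf B_i+\beta\mathbf K+2\sum_l w_l\mathbf A_l^\top\mathbf A_l+\lambda_v\mathbf I\succ0
\]
does not depend on $k$. The step is thus $\bd_k:=\bv^{(k+1)}-\bv^{(k)}=-\mathbf L^{-1}\nabla f(\bv^{(k)})$. The minimum value is $f(\bv^{(k)})-\frac12\bd_k^\top\mathbf L\bd_k$, and it is at least $f(\bv^{(k+1)})$ by the definition of $f$. With $\sigma=\lambda_{\min}(\mathbf L)/(2\lambda_{\max}(\mathbf L))$, we get
\begin{equation}\label{eq:descent}
f(\bv^{(k)})-f(\bv^{(k+1)})\geqslant\tfrac12\bd_k^\top\mathbf L\bd_k\geqslant\sigma|\nabla f(\bv^{(k)})|\,|\bd_k|.
\end{equation}
It follows that $\{\bv^{(k)}\}$ has a cluster point $\bv^\star$, that $e_k:=f(\bv^{(k)})-f(\bv^\star)$ decreases to zero, and that $\bd_k\to0$. In particular, $\nabla f(\bv^\star)=0$.

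Take $\theta,C,\epsilon$ from \eqref{eq:loj} and put $M=C/(\sigma\theta)$. Whenever $|\bv^{(k)}-\bv^\star|<\epsilon$, we have
\begin{equation}\label{eq:length}
|\bd_k|\leqslant M(e_k^\theta-e_{k+1}^\theta).
\end{equation}
Indeed, if $e_k=0$, both sides vanish by \eqref{eq:descent}. Otherwise, concavity, \eqref{eq:descent}, and \eqref{eq:loj} give $e_k^\theta-e_{k+1}^\theta\geqslant\theta e_k^{\theta-1}(e_k-e_{k+1})\geqslant|\bd_k|/M$. Choose $k_0$ with $|\bv^{(k_0)}-\bv^\star|+Me_{k_0}^\theta<\epsilon$. Summing \eqref{eq:length} shows by induction that all later iterates stay within distance $\epsilon$ of $\bv^\star$, and that $\sum_k|\bd_k|<\infty$. Hence $\bv^{(k)}\to\bv^\star$ and $\bP^{(k+1)}=\bP(\bv^{(k)})\to\bP^\star:=\bP(\bv^\star)$. Finally, $\nabla_{\bv}\Phi(\bP^\star,\bv^\star)=\nabla f(\bv^\star)=0$.
\end{proof}

Theorem~\ref{thm:convergence} is \cite[Theorem 3.2]{gsx}, and both proofs rest on \eqref{eq:loj}. Working with the unconstrained function $f$ removes the need for Pinsker's inequality, bounds on the Sinkhorn scalings, subdifferential estimates, and the nonsmooth Kurdyka--\L{}ojasiewicz convergence theorem.

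\section{Conclusions}
This paper showed that existence for coupled OT follows from the classical argument for the Kantorovich problem, with one extra coordinate and one use of dominated convergence. Absolute continuity is the only condition needed on the source measure. The convergence of the entropy-regularized algorithm was reduced to that of gradient descent with a fixed preconditioner. Both arguments exploit the fact that all admissible plans have the same first marginal.

\end{document}
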